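# Online AutoML on Arbitrary Streams: log log T Live Models Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online choice among $K$ learner configurations when only $b$ models can be live and a dropped model is lost. For i.i.d. data and base learners with regret $T^p$, the ChaCha algorithm of Wu et al. (2021) has regret $\tilde O((K/b)T^p+T^{1/(2-p)})$. For bounded losses and $p\ge 1/2$, we obtain the optimal rate $\tilde O(\lceil K/b\rceil^{1-p}T^p)$ on every fixed data stream once $b\ge2\lceil\log_2\log_2T\rceil$. The algorithm needs neither $p$ nor the complexity of any learner. For fixed $K>b\ge3$, we show that the best high-probability regret exponent is $p+\Theta((1-p)^b)$, with upper and lower bounds that differ by two live models. In particular, $\Theta(\log\log T)$ live models are necessary and sufficient to preserve the rate of the base learner.

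## 1 Introduction

**Motivation.** An online learning service has to tune its hyperparameters while it predicts. Wu et al. (2021) modeled this task with a budget of $b$ live models and no storage for the others. Their guarantee for ChaCha leaves three issues.

1. It contains a term $T^{1/(2-p)}$ at every budget, so $\sqrt T$ learners yield a $T^{2/3}$ bound.
2. It assumes i.i.d. data, although standard online learners need no such assumption. The statistical tests that drive ChaCha are invalid under drift.
3. It requires an error bound for every configuration, and it pays for the complexities of suboptimal champions.

The second issue interacts badly with the loss of dropped models. A small advantage becomes visible only after a long run. A large advantage may appear at any moment, and finding it in time requires frequent replacements.

How many live models does it take to serve all of these time scales?

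### 1.1 What we do

Section 2 states the problem for arbitrary streams. Section 3 presents the Cascade algorithm, which assigns a champion and a challenger to each time scale. It also presents a variant, Sentinel, that uses about one model per scale. Section 4 gives the guarantees. Write

$$q=1-p,\qquad \alpha_m=\frac1{1+q+\dots+q^m},\qquad N=\lceil K/b\rceil .$$

Then $\alpha_1=1/(2-p)$ is the exponent of ChaCha, and $\alpha_m-p=\alpha_mq^{m+1}$.

- Cascade has regret $\tilde O(N^{1-\alpha}T^{\alpha})$ with $\alpha=\alpha_{\lfloor b/2\rfloor}$. This becomes $\tilde O(N^{1-p}T^p)$ once $b\ge 2\lceil\log_2\log_2T\rceil$ (Theorem 1).
- Sentinel has regret $\tilde O(K^4T^{\alpha_{b-2}})$ (Theorem 2).
- When $K>b$, no algorithm has a high-probability bound of smaller order than $N^{1-p}T^p+T^{\alpha_b}$, except for the trivial bound $T$ (Theorem 3).

For $p=1/2$ and small $K$, the exponents of $T$ are as follows.

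| Live models $b$ | 2 | 4 | 5 | 6 | $2\lceil\log_2\log_2T\rceil$ |
|---|---|---|---|---|---|
| ChaCha, i.i.d. data | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| Our upper bound, any stream | 2/3 | 4/7 | 8/15 | 16/31 | 1/2 |
| Our lower bound, worst-case stream | 4/7 | 16/31 | 32/63 | 64/127 | 1/2 |

### 1.2 Related work

The closest later result is that of Latypov et al. (2025). Training $b$ of $K$ learners per round, they prove regret $\tilde O(\sqrt{KT/b}+(K/b)^{1-p}T^p)$ and a matching lower bound. They assume i.i.d. data and known regret bounds, and idle learners keep their state. Theorem 1 reaches this rate without any of the three assumptions. Their result holds for every $b$, and Theorem 3 shows that this is impossible in our setting. Agarwal, Bartlett and Duchi (2012) study budgeted model selection in the batch setting.

Prediction with limited advice (Seldin et al., 2014) concerns experts that can be consulted again at no cost after being ignored. The same is true of memory-bounded prediction (Peng and Zhang, 2023; Peng and Rubinstein, 2023). Those two papers use hierarchies of time scales, as we do, with pools of at least polylogarithmic size. Asi et al. (2026) follow polylogarithmically many distinct experts while observing all of them. They spend gains over a baseline to pay for later changes, which is close in spirit to our accounting.

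Three of our tools have earlier sources.

- Lemma 1 is the asymmetric Prod rule of Even-Dar et al. (2008) and Sani, Neu and Lazaric (2014). Stacking asymmetric rules over time scales appears in Kapralov and Panigrahy (2011).
- Horizon-independent regret from two choices appears in Bhaskara et al. (2023) and, with limited feedback, in Saad and Blanchard (2023). Lemma 2 develops this idea for regret truncated from above at an unknown threshold.
- Our block lengths follow the doubly exponential grids of batched bandits (Perchet et al., 2016).

## 2 Learning Setting

There are $T\ge4$ rounds and a pool of $K$ configurations. Corollary 1 treats unknown horizons and changing pools. The examples $(X_t,Y_t)$ are arbitrary but fixed in advance, and losses lie in $[0,1]$.

A *model* is a copy of a configuration $c$, started from scratch at some round $s$. It predicts and learns in every round until it is dropped, after which it cannot be recovered. Its loss at round $t$ is $\ell_t(c,s)$. For randomized learners we fix an independent seed for each pair $(c,s)$.

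At most $b$ models are live at a time. The algorithm treats them as black boxes and observes their predictions and losses. It predicts with one of them and incurs loss $\hat\ell_t$.

For a sequence $z$ and an interval $I$, let $z(I)=\sum_{t\in I}z_t$. Let $L_I(c)=\sum_{t\in I}\ell_t(c,\min I)$ be the loss of a fresh run of $c$ on $I$.

**Definition.** A *$p$-benchmark* is a configuration $c$, a sequence $\ell^*\in[0,1]^T$ and a number $\Gamma\ge1$ such that

$$L_I(c)\le \ell^*(I)+\Gamma|I|^p\qquad\text{for all intervals }I\subseteq[T].\tag{1}$$

The regret against it is $R(T)=\sum_{t=1}^T(\hat\ell_t-\ell^*_t)$.

For example, suppose that $c$ has ordinary worst-case regret $\Gamma n^p$ after $n$ rounds against a class $\mathcal F_c$. Then the losses of any $f\in\mathcal F_c$ satisfy (1). Nothing is assumed about the other configurations.

We take $p\in[1/2,1)$ unless stated otherwise. The notation $\tilde O$ hides factors polylogarithmic in $K$, $T$ and $1/\delta$. We write $x^+=\max\{x,0\}$, $\bar m=\lceil\log_2\log_2T\rceil$ and $\kappa(n)=7\sqrt n\ln(2T)$.

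## 3 Method

A *predictor* gives a distribution over live models in each round, and its loss is the expected loss under that distribution. Cascade improves a predictor in stages, from long blocks to short ones.

### 3.1 Mixing and choosing a pair

**Mix$(n)$** combines an incumbent predictor with $k\le T$ alternatives for at most $n\le T$ rounds. Let their losses be $z_t$ and $y_t^1,\dots,y_t^k$. The incumbent always has weight 1. Alternative $i$ starts with weight $(2T)^{-3}$, and after round $t$ its weight is multiplied by $1+(z_t-y^i_t)/(2\sqrt n)$. The output predictor is the normalized mixture.

**Duel** plays the following game for at most $T$ steps. Before each step a hidden vector $v\in\mathbb R^K$ is fixed, possibly depending on the past. Duel names a champion $A$ and a challenger $B$, and sees $v(A)$ and $v(B)$. Its *shortfall* against $c$ is

$$x(c)=v(c)-\max\{v(A),v(B)\}.$$

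> **Algorithm 1: Duel$(K,\delta)$.** Set $\gamma=1/64$, $\Lambda=3\ln(4KT/\delta)$ and $Q=129K\Lambda$.
>
> Run phases with scales $\tau=1,2,4,\dots$. Begin each phase with $W\equiv Z\equiv1$ and $S=0$, and repeat the following until $S\ge12Q$.
>
> 1. Draw $A$ proportionally to $W$.
> 2. Toss a fair coin. On heads draw $B$ uniformly. On tails draw $B$ proportionally to $Z$.
> 3. Let $h(c)$ be $(v(c)-v(A))/(2\tau)$ clipped to $[-1,1]$. Observe $h(B)$ and add $h(B)^+$ to $S$.
> 4. On heads, multiply $W(B)$ by $1+\gamma h(B)$ and $Z(B)$ by $1+h(B)^+$.

### 3.2 Live model scheduling

Given $m\geq 1$ and $U\ge1$, put $\nu_0=1$ and $\nu_{j+1}=U^{\alpha_m}\nu_j^q$. Then $\nu_0\le\dots\le\nu_{m+1}=U$. Let $n_j$ be the largest power of two not exceeding $\nu_j$. The *level-$j$ blocks* are consecutive intervals of length $n_j$, with the last one cut at $T$. Blocks of different levels are nested.

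> **Algorithm 2: Cascade.** Use $m=\min\{\lfloor b/2\rfloor,\bar m\}$ and $U=\max\{1,T/N\}$. Split the pool as evenly as possible into $\min\{K,\lfloor b/(2m)\rfloor\}$ groups.
>
> Each group has predictors numbered $m+1,m,\dots,1$, with losses $z^{m+1},\dots,z^1$. Predictor $m+1$ follows any live model and is charged $z_t^{m+1}=1$. Each level $j=m,\dots,1$ has its own copy of Duel on the group, with confidence parameter $\delta/(2mK)$. On every level-$j$ block $I$:
>
> 1. Get $(A,B)$ from this copy and start two fresh models.
> 2. Let predictor $j$ be a fresh Mix$(n_j)$, with predictor $j+1$ as incumbent and the two models as alternatives.
> 3. At the end of $I$, report to Duel the entries at $A$ and $B$ of
> $$v_I(c)=\big(z^{j+1}(I)-L_I(c)-\kappa(n_j)\big)^+ .$$
>
> Combine the groups' level-1 predictors by Hedge, and predict with a model drawn from the result.

Each group uses $2m$ live models, so the budget is respected. Apart from the models, Cascade stores $O(mK)$ numbers.

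### 3.3 One model per time scale

For small pools, the shorter scales can instead be watched by single models that interrupt the longest scale. This variant takes $\Gamma$ as an input.

> **Algorithm 3: Sentinel.** Use $m=\min\{b-2,\bar m\}$ and $U=T$. Set $\theta=2(\Gamma+7\ln(2T))T^{\alpha_m}$ and $H=9K^2\theta$. Run one copy of Duel$(K,\delta/4)$, with one step per *episode*. In an episode $E$:
>
> 1. Let $c_E$ maximize the current weights $W$, and get $(A,B)$ from Duel. Start models of $c_E$, $A$ and $B$. The first is the *reference*, with losses $r_t$.
> 2. For $1\le j<m$, lay out level-$j$ blocks from the start of $E$. On each block $I$, sentinel $j$ runs a fresh model of a uniformly random configuration $c_I$. Its predictor is a fresh Mix$(n_j)$ with the reference as incumbent. On completing $I$ it scores $v_I(c_I)$, where $v_I(c)=(r(I)-L_I(c)-\kappa(n_j))^+$.
> 3. Predict by sampling from a fresh Mix$(n_m)$. The incumbent is the reference, and the alternatives are $A$, $B$ and the sentinel predictors.
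> 4. End $E$ when some sentinel's total score in $E$ reaches $H$ (an *alarm*), after $n_m$ rounds, or at round $T$. Report to Duel the entries at $A$ and $B$ of $V_E(c)=(r(E)-L_E(c))^+$.

Sentinel uses $m+2\le b$ live models.

## 4 Theory

Complete proofs are in Appendix A. We begin with the two subroutines.

**Lemma 1.** On the interval $I$ on which it is run, the loss $\bar z$ of Mix$(n)$ satisfies

$$z(I)-\bar z(I)\ge\max_i\big(z(I)-y^i(I)-\kappa(n)\big)^+-1/T .$$

**Lemma 2.** With probability at least $1-\delta$, the shortfalls of Duel satisfy, for every $c$, every $\theta\ge1$ and every $n\le T$,

$$\sum_{i\le n}\min\{x_i(c),\theta\}\le210\,Q\,\theta\log_2(4\theta).$$

Now fix a benchmark and let $\sigma_j=\Gamma n_j^p+\kappa(n_j)$. This bounds the cost of restarting and mixing on a level-$j$ block. Since $p\ge1/2$ and $n_j\ge\nu_j/2$,

$$\frac{\nu_{j+1}}{n_j}\,\sigma_j\le\theta:=2\big(\Gamma+7\ln(2T)\big)U^{\alpha_m}\qquad(0\le j\le m).\tag{2}$$

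**Proposition 1.** In the group of Cascade that contains $c$, let $x_I(c)$ be the shortfall on block $I$. On every execution,

$$z^1([T])-\ell^*([T])\le\Big\lceil\frac T{n_m}\Big\rceil\sigma_m+m+\sum_{j=1}^m\ \sum_{I\text{ of level }j}\min\{x_I(c),\theta\}.$$

**Proof intuition of Proposition 1.** The restarts inside a block can hide at most $\theta$ of the benchmark's advantage from the next level down. So each level answers for at most $\theta$ of what it misses, and passes the rest on. The amounts passed on telescope. Only the restarts at the top level are paid for in full.

**Theorem 1.** Let $b\ge2$.

(a) With probability at least $1-\delta$, Cascade satisfies, against all $p$-benchmarks simultaneously,

$$R(T)=\tilde O\big(\Gamma N^{1-\alpha}T^{\alpha}\big),\qquad\alpha=\alpha_{\lfloor b/2\rfloor}.$$

(b) Let $b\ge2\bar m$, and run Cascade with the block lengths for exponent $1/2$. With probability at least $1-\delta$, for all $p\in[1/2,1)$ and all $p$-benchmarks simultaneously,

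$$R(T)=\tilde O\big(\Gamma N^{1-p}T^p\big).$$

**Proof intuition of Theorem 1.** Lemma 2 bounds each inner sum in Proposition 1 by $\tilde O(N\theta)$, however many blocks the level has. The choice $U=T/N$ makes the top-level restarts cost the same amount.

**Corollary 1 (the setting of ChaCha).** Suppose that $T$ is unknown and that the pool changes according to any rule based on the past, such as calls to a configuration oracle. Suppose that the pool has size at most $K$ and contains $c^*$ from round $t_0$ on. Then Cascade with doubling restarts satisfies Theorem 1 for benchmarks with configuration $c^*$, with an additional term $2t_0$.

Suppose further that the data are i.i.d. and that $c^*$ obeys the progressive validation bound assumed by Wu et al. (2021). Then these bounds hold for their regret $\sum_t(L_{c_t,t}-L^*_{\mathcal F_{c^*}})$, which is defined through population losses, with $\Gamma=\tilde O(1+\mathrm{comp}_{\mathcal F_{c^*}})$.

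The analysis of ChaCha also treats the arrival time of $c^*$ as an additive constant. With the complexity factors held fixed, four live models already give a bound no larger than theirs for every $K$ and $T$, up to logarithmic factors:

$$N^{1-\alpha_2}T^{\alpha_2}\le(NT^p)^{1-\alpha_2}(T^{\alpha_1})^{\alpha_2}\le NT^p+T^{1/(2-p)}.$$

The first inequality reduces to $q+q^2\le1$.

**Theorem 2.** Let $b\ge3$. With probability at least $1-\delta$, Sentinel satisfies $R(T)=\tilde O(\Gamma K^4T^{\alpha_{b-2}})$ against all $p$-benchmarks with the given constant $\Gamma$.

**Proof intuition of Theorem 2.** The sentinels end an episode before the benchmark gets far ahead of the reference, so Lemma 2 applies to whole episodes. Alarms cause extra restarts. With probability at least $1/(2K^2)$, however, both $A$ and $B$ equal the reference. The sentinel's gain is then a surplus, and it pays for these restarts.

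**Theorem 3.** Let $K>b\ge1$, $\Gamma\ge1$ and $p\in[0,1)$. For any randomized algorithm, each of the following holds on some instance, against a $p$-benchmark with constant $\Gamma$.

(a) $R(T)\ge\frac13\min\{T,\Gamma(K/b)^{1-p}T^p\}$ with probability at least $1/2$.

(b) $R(T)\ge\frac14T^{\alpha_b}$ with probability at least $1/((b+1)^2T)$.

(c) $\mathbb E\,R(T)\ge T^{p+(q/2)^{b+1}}/(4(b+1)^2)$.

**Proof intuition of Theorem 3.** Ruling out a small advantage takes a long run, which occupies one slot. During that run, the other slots must rule out a larger and shorter advantage. After $b$ repetitions no slot is left.

**Remark 1 (tightness).** Part (a) shows that Theorem 1(b) is optimal up to logarithmic factors. For fixed $K>b\ge3$ and confidence $1-T^{-2}$, the optimal exponent lies in $[\alpha_b,\alpha_{b-2}]$. It is therefore $p+\Theta(q^b)$, with constants depending on $p$.

For polylogarithmic $K>b$ and fixed $\Gamma$, regret $\tilde O(T^p)$ at this confidence forces $q^{b+1}\ln T=O(\ln\ln T)$. Together with Theorem 2, this shows that the budget required is $(1+o(1))\log_{1/q}\ln T$. By part (c), $\Omega(\log\log T)$ live models are needed even for a bound in expectation.

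**Remark 2 (fast rates).** Suppose that the loss is $\lambda$-exp-concave for a constant $\lambda\in(0,1]$, as bounded squared loss is, and that predictions may be averaged. Then a version of Cascade satisfies Theorem 1(a) for every $p\in[0,1)$. Theorem 3 also holds in this setting.

## 5 Conclusion

With a doubly logarithmic number of live models, online AutoML attains the optimal rate without stationarity, stored models or known complexities. Budgets of smaller order cannot do so. For constant $b$, the exact exponent and the optimal dependence on $K$ remain open. Our guarantees concern streams that do not react to the algorithm, and our lower bounds make no claim about i.i.d. data. We have not evaluated the algorithms empirically.

## A Proof details

We use Ville's inequality: a nonnegative supermartingale started at $M_0$ ever exceeds $M_0/\delta$ with probability at most $\delta$. We also use $e^{-y}\le1-y/2$ for $y\in[0,1]$.

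### Proof of Lemma 1

Let $\eta=1/(2\sqrt n)$ and $\epsilon=(2T)^{-3}$. The total weight starts at $1+k\epsilon$, and in round $t$ it is multiplied by $1+\eta(z_t-\bar z_t)$. Its final value $\Omega$ therefore satisfies

$$\ln\Omega\le k\epsilon+\eta\big(z(I)-\bar z(I)\big).$$

The incumbent's weight gives $\ln\Omega\ge0$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the weight of alternative $i$ gives

$$\ln\Omega\ge\ln\epsilon+\eta\big(z(I)-y^i(I)\big)-1/4.$$

Divide by $\eta$, and use $(\ln(1/\epsilon)+1/4)/\eta\le\kappa(n)$ and $k\epsilon/\eta\le1/T$. ∎

### Proof of Lemma 2

The case $K=1$ is trivial, so let $K\ge2$. Condition on the past at the start of a phase with scale $\tau$. In the first two parts, unindexed sums run over the steps of this phase so far. Write $|W|$ and $|Z|$ for the total weights.

**Four supermartingales.**

(i) $|W|$ is a martingale. Its expected increment is

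$$\frac{\gamma}{2K|W|}\sum_{a,c}W(a)W(c)\,\mathrm{clip}\Big(\frac{v(c)-v(a)}{2\tau}\Big),$$

which vanishes by antisymmetry.

(ii) For each $c$, the process $W(c)^{-1}\exp\big(\frac\gamma{2K}\sum\frac{h(c)}{1+\gamma h(c)}\big)$ is a supermartingale. Given $A$, the weight $W(c)$ is updated with probability $1/(2K)$. So its reciprocal is multiplied in expectation by $1-\frac1{2K}\frac{\gamma h(c)}{1+\gamma h(c)}$, and we apply $1-y\le e^{-y}$.

(iii) For each $c$, the process $Z(c)^{-1}\exp\big(\frac1{4K}\sum h(c)^+\big)$ is a supermartingale. This follows from the same computation and $h^+/(1+h^+)\ge h^+/2$.

(iv) $|Z|e^{-2S/K}$ is a supermartingale. Given $A$, let $\mu=\sum_cZ(c)h(c)^+/|Z|$. On heads, the expected multiplier is at most $1+\mu/K$. On tails, it is $\mathbb E\,e^{-2h(B)^+/K}\le1-\mu/K$.

There are at most $4K$ such processes per phase and at most $T$ phases. Apply Ville's inequality to each with $\delta'=\delta/(4KT)$, and note that $\ln(K/\delta'^2)\le\Lambda$. Combine (i) with (ii), and (iii) with (iv). With probability at least $1-\delta$, for all $c$ and at all times in all phases,

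$$\sum\frac{h(c)}{1+\gamma h(c)}\le\frac{2K\Lambda}\gamma,\qquad\sum h(c)^+\le4K\Lambda+8S.\tag{3}$$

**One phase.** For $h\in[-1,1]$, checking each sign gives $h\le(1-\gamma)\frac h{1+\gamma h}+2\gamma h^+$. Hence (3) implies

$$\sum h(c)\le Q+S/4.$$

Next, at every step,

$$\min\{x(c),\tau\}\le2\tau\big(h(c)-\tfrac12h(B)^+\big).$$

If $h(c)=1$, the right side is at least $\tau$. Otherwise $v(c)-v(A)\le2\tau h(c)$, and the claim follows from $x(c)=v(c)-v(A)-(v(B)-v(A))^+$. Summing over the steps,

$$\sum\min\{x(c),\tau\}\le2\tau(Q-S/4).\tag{4}$$

The right side is always at most $2\tau Q$. For a completed phase it is at most $-4\tau Q$. Also, $S\le12Q+1$ throughout, so (3) gives $\sum h(c)^+\le105Q$.

**All phases.** Fix $\theta\ge1$. At most $\log_2(2\theta)$ phases have $\tau<\theta$. In these phases $\min\{x(c),\theta\}\le2\theta h(c)^+$. This is clear if $h(c)=1$, and otherwise $x(c)\le2\tau h(c)^+$. So each such phase contributes at most $210Q\theta$.

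In the later phases $\min\{x(c),\theta\}\le\min\{x(c),\tau\}$, and we use (4). If there is only one such phase, it has $\tau<2\theta$ and contributes at most $4Q\theta$. If there are several, let $\tau$ be the last scale. The last phase contributes at most $2\tau Q$, its predecessor at most $-2\tau Q$, and the others at most zero. Adding the contributions proves the lemma. ∎

### Proof of Proposition 1

For a block $I$ of level $j\ge0$, define

$$P_I=\big(z^{j+1}(I)-\ell^*(I)-\sigma_j\big)^+.$$

At level 0, blocks are single rounds and $\sigma_0\ge1$, so $P_I=0$.

For $j\ge1$, let $\Delta_I=z^{j+1}(I)-z^j(I)$. By (1), $P_I\le v_I(c)$. By Lemma 1, $\Delta_I\ge\max\{v_I(A),v_I(B)\}-1/T$. Hence

$$P_I-\Delta_I\le x_I(c)+1/T.\tag{5}$$

The block $I$ contains at most $n_j/n_{j-1}$ blocks $I'$ of level $j-1$. By (2),

$$\sum_{I'}P_{I'}\ge\big(z^j(I)-\ell^*(I)-\theta\big)^+\ge(P_I-\Delta_I-\theta)^+.$$

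To check the second inequality, suppose first that $P_I>0$. Then $P_I-\Delta_I\le z^j(I)-\ell^*(I)$. If instead $P_I=0$, the last expression vanishes because $-\Delta_I\le1/T\le\theta$.

Using $y=\min\{y,\theta\}+(y-\theta)^+$ and (5), we obtain

$$P_I-\Delta_I\le\min\{x_I(c),\theta\}+\frac1T+\sum_{I'}P_{I'}.$$

Sum this over the at most $mT$ blocks of levels $1,\dots,m$. The terms $P_I$ below level $m$ cancel or vanish, and $\sum_I\Delta_I=z^{m+1}([T])-z^1([T])$. Finally,

$$\sum_{I\text{ of level }m}P_I\ge z^{m+1}([T])-\ell^*([T])-\lceil T/n_m\rceil\sigma_m .$$

Substituting gives the claim. ∎

### Proof of Theorem 1

The bounds are trivial unless $N\le T$ and $\Gamma\le T$, so assume both.

The vectors $v_I$ of level $j$ depend only on the data and on the random choices at levels above $j$. Those choices do not depend on level $j$. Conditioning on them, Lemma 2 applies to each copy of Duel. There are at most $mK$ copies, so with probability at least $1-\delta/2$ its conclusion holds for all of them. This event does not depend on the benchmark.

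Each group has at most $4mN$ configurations. So the double sum in Proposition 1 is $\tilde O(N\theta)$. By (2) with $j=m$ and $T=NU$, we also have $\lceil T/n_m\rceil\sigma_m\le2N\theta$.

Hedge over at most $K$ predictors adds at most $\sqrt{(T/2)\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By the Azuma–Hoeffding inequality, drawing a model adds at most $\sqrt{(T/2)\ln(2/\delta)}$ with probability at least $1-\delta/2$. Charging loss 1 to predictor $m+1$ can only overestimate the true loss. Since $\alpha_m\ge1/2$,

$$R(T)=\tilde O(\Gamma NU^{\alpha_m}).\tag{6}$$

If $m=\lfloor b/2\rfloor$, this is (a). If $m=\bar m$, then $\alpha_m-p\le2^{-m}\le1/\log_2T$. Hence $U^{\alpha_m}\le2U^p$, which again gives (a).

For (b), note that we used (1) only on blocks, which have length at most $U$. On these, $\Gamma|I|^p\le\Gamma U^{p-1/2}|I|^{1/2}$. Apply (6) with exponent $1/2$, with $m=\bar m$ and with constant $\Gamma U^{p-1/2}$. This gives $R(T)=\tilde O(\Gamma NU^p)$. ∎

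### Proof of Corollary 1

For $k\ge2$, restart at round $2^k$ with horizon $2^k$, the current pool, and confidence parameter $\delta/k^2$. Condition on the past and apply Theorem 1 to each run that starts at or after $t_0$. Its proof also covers a run cut at a fixed earlier round, because that only removes blocks and shortens the last one at each level. There are $O(\log T)$ runs, and the earlier rounds cost at most $2t_0+3$.

The assumption of Wu et al. is the following. With probability at least $1-\delta$, for all $n$, the average loss of a fresh run over $n$ examples is within $\mathrm{comp}_{\mathcal F_{c^*}}\log(n/\delta)\,n^{p-1}$ of $L^*_{\mathcal F_{c^*}}$. A union bound over starting rounds gives (1) with $\ell^*_t=L^*_{\mathcal F_{c^*}}$ and $\Gamma=1+\mathrm{comp}_{\mathcal F_{c^*}}\log(T^2/\delta)$.

Apply the first part conditionally on the data. The model used in round $t$ is chosen independently of $(X_t,Y_t)$. So the Azuma–Hoeffding inequality replaces realized losses by population losses at cost $O(\sqrt{T\ln(1/\delta)})$. Rescaling $\delta$ finishes the proof. ∎

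### Proof of Theorem 2

We may assume $\Gamma\le T$. Let $\Lambda$ and $Q$ be the parameters of Duel$(K,\delta/4)$.

For adapted variables $\xi_i\in[0,1]$ with conditional means $\mu_i$, the process $\exp(\frac12\sum\mu_i-\sum\xi_i)$ is a supermartingale. So with probability at least $1-e^{-\Lambda}$,

$$\sum_{i\le n}\mu_i\le2\sum_{i\le n}\xi_i+2\Lambda\qquad\text{for all }n.\tag{7}$$

We use (7) at most $mT$ times, for a total failure probability of at most $\delta/4$.

Regard the sentinel configurations of an episode as drawn before $A$ and $B$. The end of the episode depends only on the data, the reference and these draws. Thus $V_E$ is fixed before $(A,B)$ is drawn, and Lemma 2 applies.

**Step 1: the reference is never far behind.** Fix an episode and a level $1\le j<m$. Apply (7) to the variables $\min\{v_I(c_I),H\}/H$, defining $v_I$ for blocks after the episode as if the reference kept running. For every $c$, the conditional mean is at least $\min\{v_I(c),H\}/(KH)$. The blocks completed in $E$ form a prefix of this sequence. By the alarm rule, the variables sum to at most 2 over that prefix. Hence

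$$\sum_{I\subseteq E\text{ of level }j}\min\{v_I(c),\theta\}\le KH(4+2\Lambda).\tag{8}$$

For a completed block $I$ of level $j$, let $P_I=(r(I)-\ell^*(I)-\sigma_j)^+$. At level 0 this is zero. At higher levels, (1) gives $P_I\le v_I(c)$, and (2) gives $\sum_{I'}P_{I'}\ge(P_I-\theta)^+$ for the level-$(j-1)$ blocks $I'\subseteq I$. Therefore

$$P_I\le\min\{v_I(c),\theta\}+\sum_{I'}P_{I'}.$$

Partition $E$ greedily into completed blocks of levels $m-1,\dots,0$. This uses at most $n_{j+1}/n_j$ blocks of level $j$, so their terms $\sigma_j$ sum to at most $\theta$ per level. Expanding each $P_I$ recursively and using (8),

$$r(E)-\ell^*(E)\le\Theta:=m\theta+mKH(4+2\Lambda).\tag{9}$$

**Step 2: regret in one episode.** Let $g_E=\max\{V_E(A),V_E(B)\}\ge0$. Let $\xi_E$ indicate that $E$ ends in an alarm and $A=B=c_E$. If $\xi_E=1$, then $g_E=0$, and by Lemma 1 the alarming sentinel's predictor gains at least $H-1$ over the reference. Applying Lemma 1 to the final mixture, whose loss we call $\bar z$,

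$$\bar z(E)\le r(E)-g_E-(H-1)\xi_E+\kappa(n_m)+1 .$$

By (1), $r(E)-\ell^*(E)\le V_E(c)+\Gamma n_m^p$. Together with (9), this gives

$$\bar z(E)-\ell^*(E)\le\min\{x_E(c),\Theta\}+2\sigma_m-(H-1)\xi_E.\tag{10}$$

**Step 3: paying for restarts.** At most $2T/n_m$ episodes end without an alarm. By (2), their terms $2\sigma_m$ total at most $4\theta$.

Given the past and the sentinel draws, $A=B=c_E$ has probability at least $1/(2K^2)$. By (7), the number of alarms is at most $4K^2(\sum_E\xi_E+\Lambda)$. Since $\sigma_m\le\theta$, their terms $2\sigma_m$ total at most $8K^2\theta(\sum_E\xi_E+\Lambda)$.

We have $H-1\ge8K^2\theta$. Summing (10) and applying Lemma 2 therefore gives

$$\bar z([T])-\ell^*([T])\le210Q\Theta\log_2(4\Theta)+4\theta+8K^2\theta\Lambda=\tilde O(K^4\theta).$$

The sampling error and the case $m=\bar m$ are handled as in Theorem 1. ∎

### Proof of Theorem 3

Let $X_t=t$ and $Y_t=0$, and use squared loss. In the *null instance*, every model always predicts 1.

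A *test* $(c,J,a)$ consists of a configuration, an interval and a positive integer. It defines the following instance. Let $\varepsilon=\min\{1,\Gamma a^{-q}\}$. Let $f(t)=\sqrt{1-\varepsilon}$ on $J$ and $f(t)=1$ elsewhere. A model of $c$ predicts 1 until it has trained on $a$ examples from $J$, and afterwards it predicts $f(t)$. All other models predict 1.

With $\ell^*_t=f(t)^2$, condition (1) holds because $\varepsilon\min\{|I|,a\}\le\Gamma|I|^p$. The regret is nonnegative on every execution.

Say that an execution on the null instance *misses* the test if no model of $c$ is live for more than $a$ rounds of $J$. With the same random bits, the execution on the test instance is then identical, and its regret is $\varepsilon|J|$.

**Part (a).** Take $J=[T]$ and $a=\lceil2bT/K\rceil$. At most $bT/(a+1)<K/2$ configurations can have a model that is live for more than $a$ rounds. So for some $c$ the test is missed with probability at least $1/2$. If $K\le bT$, then $a\le3bT/K$, and otherwise $a\le2$. In both cases $\varepsilon T$ is at least the stated quantity.

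**A nested family of tests.** Take real numbers $D_{-1},D_0,\dots,D_b\in[1,T]$ with $D_{-1}=1$ and $D_b=T$, and let $d_j=\lceil D_j\rceil$. A *$j$-window* is an interval $\{(i-1)d_j+1,\dots,id_j\}\subseteq[T]$. Fix $b+1$ configurations. Consider all tests $(c,J,2d_{j-1})$ in which $c$ is one of them, $0\le j\le b$, and $J$ is a $j$-window.

We claim that every null execution misses one of these tests. Suppose that some execution misses none. For $j=b,\dots,0$, we construct a $j$-window $J_j$ throughout which $b-j$ models of distinct configurations are live.

Start with $J_b=[T]$. Given $J_j$, choose a configuration $c$ among the fixed $b+1$ that differs from those $b-j$. Some model of $c$ is live for more than $2d_{j-1}$ rounds of $J_j$. These rounds are consecutive, since a dropped model cannot return. If $j\ge1$, they contain a $(j-1)$-window, which we take as $J_{j-1}$. If $j=0$, then $b+1$ models are live at once. This contradiction proves the claim.

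The miss probabilities therefore sum to at least 1. There are $(b+1)^2$ pairs $(c,j)$, and at most $T/D_j$ windows for each. So for some $j$ there is a test instance on which

$$\Pr\Big[R(T)\ge\tfrac14D_jD_{j-1}^{-q}\Big]\ge\frac{D_j}{(b+1)^2T}.\tag{11}$$

Here we used $\varepsilon\ge(2d_{j-1})^{-q}\ge D_{j-1}^{-q}/4$.

**Part (b).** Choose $D_j=T^{\alpha_b(1+q+\dots+q^j)}$. Then $D_jD_{j-1}^{-q}=T^{\alpha_b}$ for all $0\le j\le b$, and (11) gives the claim.

**Part (c).** Choose $D_j=T^{s_j/s_b}$, where $s_j=\sum_{i=0}^j(q/2)^i$ and $s_{-1}=0$. Since $2s_j-qs_{j-1}=2$ and the regret is nonnegative, (11) gives

$$\mathbb E\,R(T)\ge\frac{T^{2/s_b-1}}{4(b+1)^2}.$$

Finally, $2/s_b=(1+p)/(1-(q/2)^{b+1})\ge1+p+(q/2)^{b+1}$. ∎

### Proof of Remark 2

Consider the exponentially weighted average with prior $\pi$ and rate $\lambda$. By exp-concavity, its total weight is multiplied by at most $e^{-\lambda\bar z_t}$ in round $t$, where $\bar z_t$ is its loss. So its regret against predictor $i$ is at most $\lambda^{-1}\ln(1/\pi_i)$.

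Use this rule in place of Mix, with prior proportional to $(1,\epsilon,\dots,\epsilon)$ and $\epsilon=\lambda/T^2$. Lemma 1 then holds with $\kappa=\lambda^{-1}\ln(T^2/\lambda)$ for every $n$. Hence (2) holds for all $p\in[0,1)$, with $\kappa$ in place of $7\ln(2T)$.

Let predictor $m+1$ make a constant prediction and charge it its actual loss. Proposition 1 is unaffected. Combine the groups by the same averaging rule with a uniform prior, at cost at most $\lambda^{-1}\ln K$. There is no sampling error, so (6) holds.

Replace $\bar m$ by $\lceil\log_2T\rceil$. Since $\alpha_m-p=\alpha_mq^{m+1}\le1/(m+1)$, we again have $U^{\alpha_{\bar m}}\le2U^p$. This proves the upper bound.

The proof of Theorem 3 uses squared loss. An average of live predictions equals 1 when a test is missed, and it is never below $f(t)$. So that proof applies unchanged. ∎
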